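# Stability of all minima and convergence of all orbits for Lipschitzian-type sparsity mappings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined linear systems; Smooth $\ell_0$-norm; Fixed-point iteration; Asymptotic stability; Ax's theorem

**Abstract.** The LiMapS method seeks sparse solutions of an underdetermined linear system by alternating a shrinkage, controlled by a parameter $\lambda$, with an orthogonal projection. Adamo, Grossi, Lanzarotti and Lin proved that a local minimum of the associated smooth $\ell_0$-norm is asymptotically stable if its Hessian is positive definite. This paper removes the hypothesis. For every full-rank system and every fixed $\lambda>0$, the local minima are exactly the asymptotically stable fixed points, and every orbit converges. Moreover, for each such system all fixed points are nondegenerate outside a finite set of values of $\lambda$. Outside this set every orbit converges geometrically, and almost every orbit converges to a local minimum. We also determine exactly which parameter schedules give convergence for all systems and starting points; they include all monotone schedules. Finally, for a nonzero signal and $\lambda$ above an explicit threshold, the local minima are in bijection with the basic solutions and exponentially close to them.

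## 1. Introduction

Let $\Phi$ be an $n\times m$ real matrix of rank $n$, with $1\le n<m$, and let $s\in\mathbb R^n$. Sparse decomposition is the problem

$$\min\|\alpha\|_0\quad\text{subject to}\quad \alpha\in\mathcal A:=\{\alpha\in\mathbb R^m:\Phi\alpha=s\}. \tag{$P_0$}$$

It is NP-hard [2], and one way to attack it is to smooth the objective. Adamo, Grossi, Lanzarotti and Lin [1] consider

$$\min_{\alpha\in\mathcal A}J_\lambda(\alpha),\qquad J_\lambda(\alpha)=\sum_{i=1}^m\Big(1-(1+\lambda|\alpha_i|)e^{-\lambda|\alpha_i|}\Big). \tag{$P_{J0}$}$$

Their algorithm LiMapS is the iteration

$$\alpha(t+1)=G_{\lambda_t}(\alpha(t)),\qquad G_\lambda(\alpha)=\alpha-P\big(\alpha\odot e^{-\lambda|\alpha|}\big),\qquad \alpha(0)\in\mathcal A, \tag{1}$$

where $P$ is the orthogonal projector onto $\ker\Phi$ and $\odot$ is the entrywise product.

The main theorem of [1], Theorem 2 there, says that a local minimum of $(P_{J0})$ with positive definite Hessian is an asymptotically stable fixed point of $G_\lambda$. Convergence of (1) is proved in [1] when $\sum_t1/\lambda_t<\infty$. That paper leaves open the convergence for fixed $\lambda$, the description of the local minima and their relation to the exact problems, and general conditions on the schedule $\{\lambda_t\}$.

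The closest algorithm is SL0 [3]. A spline version of it recovers sufficiently sparse vectors under a restricted isometry condition [4]. Here nothing is assumed about $\Phi$ except its rank.

For fixed $\lambda$, iteration (1) is a gradient method, and a general theory is available. The Łojasiewicz inequality gives convergence of bounded orbits [5,6] and relates stability to local minimality [7,8]. Almost sure convergence to minima is known under assumptions that include strictness of all saddle points [9,10]. This theory does not show that the minima are isolated, as asymptotic stability requires, or that the saddles are strict. Nor does it cover an arbitrarily varying $\lambda_t$.

Isolation of critical points was recently established for Gaussian mixtures. Wang [11] treated the homoscedastic case using Ax's transcendence theorem [14], and Améndola and Rodriguez [12] and Okuno [13] treated the general case. This use of Ax's theorem is due to them, and Theorem 1(i) below is the counterpart of their results for $J_\lambda$. Theorem 1(ii) goes further: it treats $\lambda$ as an unknown and shows that the whole family $\{J_\lambda\}$ has only finitely many degenerate critical points on $\mathcal A$. We know of no earlier result of this kind for these functionals.

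Our results hold for every $\Phi$ and $s$ as above.

- Each $G_\lambda$ has finitely many fixed points. They are all nondegenerate unless $\lambda$ lies in a finite set $\Lambda=\Lambda(\Phi,s)$. Both cardinalities are bounded in terms of $m$ alone (Section 2).
- For every fixed $\lambda>0$, every orbit converges, and a point is a local minimum if and only if it is an asymptotically stable fixed point. For $\lambda\notin\Lambda$, convergence is geometric and almost every orbit tends to a local minimum. This is the main theorem (Section 3).
- For $s\neq0$ and $\lambda$ above an explicit threshold, the local minima correspond bijectively to the basic solutions. Every global minimum is then exponentially close to a solution of $(P_0)$ (Section 3).
- We give a necessary and sufficient condition on $\{\lambda_t\}$ for (1) to converge for all systems and starting points. It holds whenever $\lambda_t$ has a limit in $[0,\infty]$ (Section 4).

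Section 1.1 collects the notation and the results we quote. Section 5 discusses what remains open.

### 1.1. Notation and preliminary results

Put $r=m-n$ and $\nu=\Phi^\dagger s$. Let the columns of $B\in\mathbb R^{m\times r}$ be an orthonormal basis of $\ker\Phi$. Then $P=BB^T$, and $\alpha=\nu+Bx$ parametrizes $\mathcal A$. The $i$-th column of $P$ is denoted $p_i$. Neighborhoods, local minima and Lebesgue measure are taken relative to $\mathcal A$.

A fixed point is *stable* if orbits starting close enough to it remain in any prescribed neighborhood. It is *asymptotically stable* if, in addition, all orbits starting close enough converge to it.

Set $E_\lambda=J_\lambda/\lambda^2$ for $\lambda>0$, and $E_0(\alpha)=\|\alpha\|^2/2$. These functions are $C^2$, and $G_\lambda(\alpha)=\alpha-P\nabla E_\lambda(\alpha)$. Hence $\operatorname{Fix}G_\lambda$ is the set of critical points of $E_\lambda$ on $\mathcal A$. In particular, $\operatorname{Fix}G_0=\{\nu\}$. In the coordinates $x$, the Hessian of $E_\lambda$ is

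$$H_\lambda(\alpha)=B^T\operatorname{diag}(\gamma_i)B,\qquad \gamma_i=(1-\lambda|\alpha_i|)e^{-\lambda|\alpha_i|}\in[-e^{-2},1], \tag{2}$$

and the Jacobian of $G_\lambda$ is $I-H_\lambda$. A fixed point is *degenerate* if $H_\lambda$ is singular there. By (2), $G_\lambda$ is $(1+e^{-2})$-Lipschitz, and Taylor's formula gives

$$E_\lambda(G_\lambda(\alpha))\le E_\lambda(\alpha)-\tfrac12\|G_\lambda(\alpha)-\alpha\|^2. \tag{3}$$

We use three published results.

**(A)** (Ax [14, Theorem 3], applied to functions of one variable.) Let $u_1,\dots,u_q$, with $q\ge1$, be real-analytic on an open interval. Suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb R(u_1,\dots,u_q,e^{u_1},\dots,e^{u_q})$ has transcendence degree at least $q+1$ over $\mathbb R$.

**(K)** (Khovanskii [15]; see [16, Section 3].) Let $f_1,\dots,f_l$ be polynomials of degree at most $2$ in $z\in\mathbb R^k$. The common zero set of finitely many polynomials of degree at most $d$ in $z,e^{f_1(z)},\dots,e^{f_l(z)}$ has at most $2^{l(l-1)/2}(2kd)^{O(k+l)}$ connected components.

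**(S)** (See [17, Section 2].) A real-analytic subset of $\mathbb R^k$ is a locally finite union of connected analytic submanifolds. In particular, it is discrete if it contains no nonconstant analytic arc.

We also use the elementary fact that a bounded sequence whose steps tend to zero has a compact connected set of cluster points.

## 2. Orbits and fixed points of the mappings

### 2.1. Bounded orbits

Since $J_\lambda$ is bounded, inequality (3) does not confine the orbits. We use instead the boundedness of products of affine projections, which goes back to Aharoni, Duchet and Wajnryb [18] and Meshulam [19]. The first lemma is a special case of a theorem of Güntürk and Thao [20]. We include a proof along their lines.

**Lemma 1.** *Let $\mathcal F$ be a finite family of linear orthogonal projectors on a Euclidean space. There is a constant $C_{\mathcal F}$ such that every finite sequence $w_{j+1}=\Pi_jw_j$, with $\Pi_j\in\mathcal F$, satisfies $\sum_j\|w_{j+1}-w_j\|\le C_{\mathcal F}\|w_0\|$.*

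**Proof.** We use induction on $N=|\mathcal F|$, the case $N=1$ being clear. After subtracting a common component, we may assume that all $w_j$ are orthogonal to the intersection of all the ranges.

Cut the sequence into consecutive blocks, closing a block as soon as it has used all $N$ projectors. The last block may be incomplete. By induction, a block starting at $w$ has total length at most $C\|w\|$, where $C$ depends only on $\mathcal F$.

Suppose a complete block leads from $w$ to $w'$, and put $\delta^2=\|w\|^2-\|w'\|^2$. By Pythagoras' theorem each of its steps has length at most $\delta$. Let $L_l$ be the intersection of the ranges of the first $l$ distinct projectors in the block. We claim that, just after the first use of the $l$-th one, the distance to $L_l$ is at most $c_l\delta$, where $c_l$ depends only on $\mathcal F$.

This holds with $c_1=0$. The distance to $L_l$ does not increase until a new projector, with range $V$, is used. That step increases it by at most $\delta$ and lands in $V$. On $V$, the seminorms $\operatorname{dist}(\cdot,L_l\cap V)$ and $\operatorname{dist}(\cdot,L_l)$ have the same kernel. So the first is at most $\kappa$ times the second, with $\kappa$ depending only on $\mathcal F$. We may therefore take $c_{l+1}=\kappa(c_l+1)$.

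For $l=N$ we get $\|w'\|\le c_N\delta$, that is, $\|w'\|^2\le\frac{c_N^2}{1+c_N^2}\|w\|^2$. Summing a geometric series over the blocks completes the proof. □

**Lemma 2.** *Let $q_1,\dots,q_k$ be vectors with $\sum_iq_iq_i^T\preceq I$. There is a constant $C$, depending only on these vectors, with the following property. If*

$$v(t+1)=v(t)-\sum_{i=1}^ky_i(t)\big(\langle q_i,v(t)\rangle-\omega_i(t)\big)q_i\qquad(t_1\le t<t_2), \tag{4}$$

*where $y_i(t)\in[0,1]$ and $|\omega_i(t)|\le\varepsilon$, then $\|v(t_2)\|\le\|v(t_1)\|+C\varepsilon$.*

**Proof.** The map in (4) is affine in $y\in[0,1]^k$. It is therefore a convex combination of the maps

$$v\mapsto(I-M_S)v+M_Sa,\qquad M_S=\sum_{i\in S}q_iq_i^T,\qquad a=M_S^\dagger\sum_{i\in S}\omega_i(t)q_i,$$

over the subsets $S\subseteq\{1,\dots,k\}$. Here $\|a\|\le C'\varepsilon$, with $C'$ depending only on the $q_i$.

Since $0\preceq M_S\preceq I$, the spectral theorem writes $I-M_S$ as a finite convex combination of orthogonal projectors. Fix one such expression for each $S$, and let $\mathcal F$ be the family of all projectors that occur. Then $v(t_2)$ is a convex combination of vectors $A_l\cdots A_1v(t_1)$, where

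$$A_jv=\Pi_jv+(I-\Pi_j)a_j,\qquad \Pi_j\in\mathcal F,\qquad\|a_j\|\le C'\varepsilon .$$

Each of these vectors equals

$$\Pi_l\cdots\Pi_1v(t_1)+\sum_{j=1}^l\Pi_l\cdots\Pi_{j+1}(I-\Pi_j)a_j .$$

The first term has norm at most $\|v(t_1)\|$. By Lemma 1, the inner product of the sum with any unit vector $w$ is at most

$$C'\varepsilon\sum_j\|(I-\Pi_j)\Pi_{j+1}\cdots\Pi_lw\|\le C'C_{\mathcal F}\,\varepsilon.\qquad\square$$

**Corollary 1.** *For every positive sequence $\{\lambda_t\}$, every orbit of (1) is bounded.*

**Proof.** Apply Lemma 2 with $v=P\alpha$, $q_i=p_i$, $\omega_i=-\nu_i$ and $y_i(t)=e^{-\lambda_t|\alpha_i(t)|}$. □

### 2.2. Finiteness and nondegeneracy

**Lemma 3.** *Let $u_1,\dots,u_m$ be real-analytic on an open interval, and put $y_i=e^{-u_i}$. If every $u_i$ is algebraic over the field $\mathbb R(y)=\mathbb R(y_1,\dots,y_m)$, then every $u_i$ is constant.*

**Proof.** Otherwise, renumber so that $u_1,\dots,u_q$, with $q\ge1$, is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. Each $y_i$ is a constant times a product of rational powers of $y_1,\dots,y_q$. So $\mathbb R(y)$ has transcendence degree at most $q$, and the same holds for its algebraic extension $\mathbb R(u,y)$. This contradicts (A). □

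**Theorem 1.** *There is a number $N_m=2^{m^2/2+O(m\log m)}$, depending only on $m$, such that:*

*(i) for each $\lambda>0$, the mapping $G_\lambda$ has at most $N_m$ fixed points;*

*(ii) there are at most $N_m$ pairs $(\alpha,\lambda)\in\mathcal A\times(0,\infty)$ in which $\alpha$ is a degenerate fixed point of $G_\lambda$.*

**Proof.** Fix $\sigma\in\{\pm1\}^m$. For $x\in\mathbb R^r$ and $\lambda\in\mathbb R$, put

$$\alpha=\nu+Bx,\qquad u_i=\lambda\sigma_i\alpha_i,\qquad y_i=e^{-u_i},\qquad Y=\operatorname{diag}(y_i).$$

Consider the analytic equations

$$B^TY(\nu+Bx)=0, \tag{5}$$

$$\det\Big(B^T\operatorname{diag}\big((1-\lambda\sigma_i\alpha_i)y_i\big)B\Big)=0. \tag{6}$$

If $\sigma$ is chosen so that $\sigma_i\alpha_i=|\alpha_i|$, a fixed point satisfies (5), and a degenerate one also satisfies (6). We count all real solutions, without imposing sign conditions.

Since $y_i>0$, the matrix $B^TYB$ is positive definite, and (5) gives

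$$x=-(B^TYB)^{-1}B^TY\nu. \tag{7}$$

Thus, along any analytic arc of solutions of (5), every $\alpha_i$ belongs to $\mathbb R(y)$. This is true whether or not $\lambda$ varies along the arc.

(i) Let $\lambda>0$ be fixed. Along an arc of solutions of (5), every $u_i$ belongs to $\mathbb R(y)$. By Lemma 3, $u$ is constant, and hence so is $x$. By (S), the solution set is discrete.

(ii) Consider an analytic arc $(x,\lambda)$ of solutions of (5) and (6). The polynomial

$$\pi(X)=\det\Big(B^T\operatorname{diag}\big((1-X\sigma_i\alpha_i)y_i\big)B\Big)$$

has coefficients in $\mathbb R(y)$. It is not the zero polynomial, because $\pi(0)=\det(B^TYB)>0$. Equation (6) says that $\pi(\lambda)=0$. Hence $\lambda$ is algebraic over $\mathbb R(y)$, and so is every $u_i=\lambda\sigma_i\alpha_i$.

By Lemma 3, $u$ and $y$ are constant, and by (7) so is $x$. Now $\pi$ is a nonzero real polynomial, so its continuous root $\lambda$ is constant too. By (S), the solution set in $\mathbb R^{r+1}$ is discrete.

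In both cases every solution is a connected component of the solution set. Apply (K) with $l=m$, $k\le m$ and $d=3m$, and sum over the $2^m$ choices of $\sigma$. □

From now on, $\Lambda=\Lambda(\Phi,s)$ is the set of $\lambda>0$ for which $G_\lambda$ has a degenerate fixed point. By Theorem 1, $|\Lambda|\le N_m$.

**Remark 1.** No genericity of $\Phi$ or $s$ is needed. This matters for sparse recovery, since the signals having a representation with fewer than $n$ atoms form a null set. A statement about almost every $s$ would say nothing about them.

## 3. Sparsity minimization

### 3.1. The smooth $\ell_0$ problem

#### 3.1.1. Stability of the minima

The next lemma is a standard Lyapunov argument (compare [21]). We allow vanishing errors because they are needed in Section 4.

**Lemma 4.** *Let $\lambda\ge0$, and let $\{z_j\}\subset\mathcal A$ be bounded, with $\|z_{j+1}-G_\lambda(z_j)\|\to0$. Then $\{z_j\}$ converges to a fixed point of $G_\lambda$.*

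**Proof.** Write $E=E_\lambda$ and $G=G_\lambda$. The set $\operatorname{Fix}G$ is finite.

Suppose that $E(z_j)$ does not converge. Choose $c\notin E(\operatorname{Fix}G)$ strictly between its lower and upper limits. Infinitely often, $E(z_j)\le c<E(z_{j+1})$. A cluster point $z$ along these indices satisfies $E(z)\le c\le E(G(z))$. By (3), $z$ is fixed and $E(z)=c$, a contradiction.

So $E(z_j)$ converges. Every cluster point $z$ then satisfies $E(G(z))=E(z)$, and is fixed by (3). It follows that $z_{j+1}-z_j\to0$. The cluster set is thus connected and finite, so it is a single point. □

We can now prove the main theorem.

**Theorem 2.** *Let $\lambda>0$ be fixed.*

*(i) Every orbit of $G_\lambda$ in $\mathcal A$ converges to a fixed point.*

*(ii) For $\alpha^*\in\mathcal A$, the following are equivalent:*

- *(a) $\alpha^*$ is a local minimum of $(P_{J0})$;*
- *(b) $\alpha^*$ is a strict local minimum of $(P_{J0})$;*
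- *(c) $\alpha^*$ is a stable fixed point of $G_\lambda$;*
- *(d) $\alpha^*$ is an asymptotically stable fixed point of $G_\lambda$.*

*(iii) Suppose that $\lambda$ is not in the finite set $\Lambda$. Then every local minimum has a positive definite Hessian. Every orbit approaches its limit at a rate $O(\theta^t)$ for some $\theta<1$. For almost every starting point, the limit is a local minimum.*

**Proof.** Write $E,G,H$ for $E_\lambda,G_\lambda,H_\lambda$. Part (i) follows from Corollary 1 and Lemma 4.

(a)⇒(b). Take an open ball around $\alpha^*$ on which $E\ge E(\alpha^*)$ and which contains no other fixed point. Any point of the ball with the value $E(\alpha^*)$ is a local minimum. It is therefore fixed, and equals $\alpha^*$.

(b)⇒(c). For small $\rho>0$, the minimum $c$ of $E$ on $\{\rho\le\|\alpha-\alpha^*\|\le2\rho\}$ exceeds $E(\alpha^*)$. The mapping $G$ fixes $\alpha^*$, is $2$-Lipschitz, and does not increase $E$. So the neighborhood $\{\|\alpha-\alpha^*\|<\rho,\ E(\alpha)<c\}$ is invariant.

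(c)⇒(d). Orbits starting near $\alpha^*$ stay in a closed ball containing no other fixed point. By (i), they converge to $\alpha^*$.

(d)⇒(a). For $\alpha$ near $\alpha^*$, inequality (3) gives $E(\alpha)\ge\lim_tE(G^t(\alpha))=E(\alpha^*)$.

Now let $\lambda\notin\Lambda$. At a local minimum, $H$ is positive semidefinite and nonsingular, hence positive definite.

*Rate of convergence.* Let $\alpha(t)\to\alpha^*$, and put $\delta_t=E(\alpha(t))-E(\alpha^*)\ge0$. Since $H(\alpha^*)$ is nonsingular, there is $C>1$ such that $\|\alpha-\alpha^*\|\le C\|\alpha-G(\alpha)\|$ near $\alpha^*$. Also, $\delta_t\le\frac12\|\alpha(t)-\alpha^*\|^2$ by (2). For large $t$, inequality (3) therefore yields

$$\delta_t\ \ge\ \delta_t-\delta_{t+1}\ \ge\ \frac{\|\alpha(t)-\alpha^*\|^2}{2C^2}\ \ge\ \frac{\delta_t}{C^2}.$$

Thus $\delta_t$ and $\|\alpha(t)-\alpha^*\|$ decay geometrically.

*Almost every starting point.* We follow the strategy of [9], with a direct argument that needs only $G\in C^1$. Let $\alpha^*$ be a fixed point that is not a local minimum. For some $c\in(0,1)$, the symmetric matrix $I-H(\alpha^*)$ has its spectrum in $[0,1-c]\cup[1+c,\infty)$, and the second part is nonempty. Write $d=d_-+d_+$ for the corresponding orthogonal decomposition of a vector.

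Choose a closed ball $U$ around $\alpha^*$ on which $\|H-H(\alpha^*)\|\le c/4$. Suppose two points of $U$ have a difference $d$ with $\|d_+\|>\|d_-\|$. Then the difference $d'$ of their images satisfies

$$\|d'_+\|\ge(1+c/2)\|d_+\|,\qquad\|d'_-\|\le\|d_+\|.$$

By iteration, the two orbits cannot both stay in $U$. So the closed set $U_\infty$ of points whose orbits stay in $U$ meets each translate of the expanding subspace at most once. By Fubini's theorem, $U_\infty$ is null.

Let $b_i^T$ be the rows of $B$. Outside the finitely many hyperplanes $\{\alpha_i=0\}$ with $b_i\ne0$, the Jacobian $I-H=\sum_i(1-\gamma_i)b_ib_i^T$ is positive definite. Thus $G$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The points attracted to $\alpha^*$ lie in $\bigcup_tG^{-t}(U_\infty)$, which is null. There are finitely many choices of $\alpha^*$, so (i) completes the proof. □

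**Remark 2.** Degenerate minima do occur. Take $\Phi=(1\ \ 1)$, $s=2$ and $\lambda=1$, and write $\alpha=(1+z,1-z)$. For $|z|<1$, the mapping $G_1$ is

$$z\mapsto z-e^{-1}(z\cosh z-\sinh z)=z-\frac{z^3}{3e}+O(z^5).$$

So $(1,1)$ is a local minimum with zero Hessian, which [1, Theorem 2] does not cover. Nearby nonconstant orbits approach it at the rate $t^{-1/2}$. Hence the exceptional set in part (iii) cannot be omitted.

#### 3.1.2. The minima for large $\lambda$

A point $\beta\in\mathcal A$ is a *basic solution* if the columns of $\Phi$ indexed by its support are linearly independent. For $\ell_p$-minimization with $0<p<1$, the local minima are the basic solutions [22]. The summands of $J_\lambda$ are convex near zero, so here the correspondence is only approximate. Local convexity near a sparse vector is also used in the analysis of SL0 [4].

Assume $s\ne0$. Let $\Delta$ be the least absolute value of a nonzero entry of a basic solution. Call an index set $I$ a *cobasis* if its complement indexes $n$ independent columns. Let $\chi\ge1$ be the least constant such that

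$$\|h\|\le\chi\|h_I\|\qquad\text{for all }h\in\ker\Phi\text{ and all cobases }I.$$

**Theorem 3.** *Let $s\ne0$ and $\lambda\ge8\chi\sqrt m/\Delta$. There is a bijection $\beta\mapsto\alpha^\beta$ from the basic solutions onto the local minima of $(P_{J0})$, and*

$$\|\alpha^\beta-\beta\|\le4\chi^2\sqrt n\,\Delta\,e^{-\lambda\Delta}<\frac1{2\lambda}. \tag{8}$$

*Each $\alpha^\beta$ has a positive definite Hessian. Global minima exist, and each of them equals $\alpha^\beta$ for a solution $\beta$ of $(P_0)$.*

**Proof.** Put $\tau=\lambda\Delta$. Since $m\ge2$, we have $\tau>11$, and so

$$\chi^2m\,\tau e^{-\tau/2}\le\tau^3e^{-\tau/2}/64<1/10. \tag{9}$$

This implies the second inequality in (8).

Let $\beta$ be basic, with support $S$, and let $U_\beta\subset\mathcal A$ be the closed ball of radius $1/(2\lambda)$ around it. Distinct basic solutions have distinct supports, so these balls are disjoint. On $U_\beta$ we have

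$$\gamma_i\ge\tfrac12e^{-1/2}>\tfrac3{10}\quad(i\notin S),\qquad \gamma_i\ge-\tfrac\tau2e^{-\tau/2}\ge-\tfrac1{20\chi^2}\quad(i\in S).$$

The complement of $S$ contains a cobasis. Hence all eigenvalues of $H_\lambda$ are at least $1/(4\chi^2)$ on $U_\beta$.

Let $\alpha^\beta$ minimize $E_\lambda$ on $U_\beta$. Strong convexity gives $\|\alpha^\beta-\beta\|\le4\chi^2\|\nabla E_\lambda(\beta)\|$. Since $\|\nabla E_\lambda(\beta)\|\le\sqrt n\,\Delta e^{-\tau}$, this proves (8). So $\alpha^\beta$ is interior to $U_\beta$. It is therefore a local minimum, and it is the only fixed point in $U_\beta$.

Conversely, let $\alpha$ be a local minimum. Since $H_\lambda(\alpha)\succeq0$, no nonzero vector of $\ker\Phi$ is supported in $\{i:\lambda|\alpha_i|>1\}$. So there is a cobasis $I$ on which $|\alpha_i|\le1/\lambda$. Let $\beta$ be the basic solution vanishing on $I$, with support $S$, and put $h=\alpha-\beta$. Then

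$$\|h\|\le\chi\sqrt m/\lambda\le\Delta/8,$$

and in particular $|\alpha_i|\ge\Delta/2$ on $S$. The identity $\langle\nabla E_\lambda(\alpha),h\rangle=0$ gives

$$\frac{\|h\|^2}{e\chi^2}\le\sum_{i\notin S}e^{-\lambda|\alpha_i|}h_i^2=-\sum_{i\in S}e^{-\lambda|\alpha_i|}\alpha_ih_i\le\sqrt n\,\frac\Delta2\,e^{-\tau/2}\|h\|.$$

By (9), $\|h\|<1/(2\lambda)$. Hence $\alpha=\alpha^\beta$.

Finally, (3) and Theorem 2(i) show that the infimum of $J_\lambda$ on $\mathcal A$ equals its minimum on the finite set $\operatorname{Fix}G_\lambda$. If $\alpha^\beta$ attains it and $\beta^0$ solves $(P_0)$, then

$$\|\beta\|_0-n(1+\tau/2)e^{-\tau/2}\le J_\lambda(\alpha^\beta)\le J_\lambda(\beta^0)\le\|\beta^0\|_0 .$$

The subtracted term is less than $1$ by (9). So $\beta$ solves $(P_0)$. □

### 3.2. The smooth $\ell_1$ problem

The second relaxation studied in [1] is

$$\min\ \sum_{i=1}^m|\alpha_i|\big(1-e^{-\lambda|\alpha_i|}\big)\quad\text{subject to}\quad\alpha\in\operatorname{Fix}G_\lambda. \tag{$P_{J1}$}$$

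Theorem 3 of [1] gives conditions on the Lagrange multipliers for a feasible point to be a strict local minimum when $\lambda$ is large. Finiteness of the feasible set makes these conditions unnecessary.

**Corollary 2.** *For every $\lambda>0$, every feasible point of $(P_{J1})$ is isolated, and hence a strict local minimum. Under the hypotheses of Theorem 3, every global minimum $\hat\alpha$ of $(P_{J1})$ satisfies*

$$\|\hat\alpha\|_1\le\min_{\alpha\in\mathcal A}\|\alpha\|_1+m/\lambda.$$

**Proof.** The first claim follows from Theorem 1(i). The objective lies between $\|\alpha\|_1-m/(e\lambda)$ and $\|\alpha\|_1$. By linear programming, the $\ell_1$-norm attains its minimum on $\mathcal A$ at a basic solution $\beta$. Since $\alpha^\beta$ is feasible, (8) gives

$$\|\hat\alpha\|_1\le\|\alpha^\beta\|_1+\frac m{e\lambda}\le\|\beta\|_1+\frac{\sqrt m}{2\lambda}+\frac m{e\lambda}\le\|\beta\|_1+\frac m\lambda.\qquad\square$$

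## 4. Parameter schedules

In this section $\{\lambda_t\}$ is a positive sequence, not necessarily monotone. We write $y_i(t)=e^{-\lambda_t|\alpha_i(t)|}$. Constants may depend on the orbit, but not on $t$.

### 4.1. Diverging schedules

As $\lambda\to\infty$, the mapping $G_\lambda$ tends to the identity, so finiteness of the fixed point sets is of no help. We work instead in the affine hull of the cluster points.

**Proposition 1.** *If $\lambda_t\to\infty$, then every orbit of (1) converges.*

**Proof.** The orbit is bounded, and its steps have length at most $\sqrt m/(e\lambda_t)$. Its cluster set $\Omega$ is therefore compact and connected. Suppose that $\Omega$ is not a single point.

Let $L$ be the affine hull of $\Omega$, and let $W\subseteq\ker\Phi$ be its nonzero direction space. Let $q_i$ be the $i$-th column of the orthogonal projector onto $W$. Then $D=\{i:q_i\ne0\}$ is the set of coordinates that are nonconstant on $L$. Let $\beta(t)$ be the orthogonal projection of $\alpha(t)$ onto $L$. We have $\alpha(t)-\beta(t)\to0$ and

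$$\beta(t+1)=\beta(t)-\sum_{i\in D}y_i(t)\alpha_i(t)q_i. \tag{10}$$

*Case 1: some point of $\Omega$ has a zero coordinate in $D$.*

Choose $\xi\in\Omega$ so that $Z=\{i\in D:\xi_i=0\}$ has the largest possible size. Let $\Pi$ be the orthogonal projector onto $V=\operatorname{span}\{q_i:i\in Z\}$, a nonzero subspace of $W$. Put $v(t)=\Pi(\beta(t)-\xi)$. Then $\langle q_i,v(t)\rangle=\beta_i(t)$ for $i\in Z$, and $\liminf_t\|v(t)\|=0$.

The points of the compact set $\Omega_0=\{\zeta\in\Omega:\Pi(\zeta-\xi)=0\}$ vanish on $Z$. By maximality, they vanish nowhere on $D\setminus Z$. Choose $\eta>0$ such that $|\zeta_i|\ge3\eta$ for all $\zeta\in\Omega_0$ and $i\in D\setminus Z$.

By compactness there is $\delta>0$ such that, for large $t$, the inequality $\|v(t)\|\le\delta$ implies $\operatorname{dist}(\alpha(t),\Omega_0)\le\eta$. At such times,

$$y_i(t)\ge e^{-\eta\lambda_t}\quad(i\in Z),\qquad y_i(t)\le e^{-2\eta\lambda_t}\quad(i\in D\setminus Z).$$

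Since the $q_i$ with $i\in Z$ span $V$, we can write

$$\Pi\sum_{i\in D\setminus Z}y_i(t)\alpha_i(t)q_i=\sum_{i\in Z}c_i(t)q_i,\qquad c_i(t)=O(e^{-2\eta\lambda_t}).$$

At these times, (10) shows that $v$ satisfies (4), with the vectors $q_i$ for $i\in Z$ and with

$$\omega_i(t)=\beta_i(t)-\alpha_i(t)-c_i(t)/y_i(t).$$

These errors are bounded by $\varepsilon_t:=\|\beta(t)-\alpha(t)\|+C_1e^{-\eta\lambda_t}$ for some constant $C_1$, and $\varepsilon_t\to0$.

Let $C$ be the constant of Lemma 2. Given $\delta'\in(0,\delta]$, choose a large $t_1$ with

$$\|v(t_1)\|+C\sup_{t\ge t_1}\varepsilon_t\le\delta'.$$

By induction and Lemma 2, $\|v(t)\|\le\delta'$ for all $t\ge t_1$. Hence $v(t)\to0$. So $\Pi$ vanishes on $\Omega-\xi$, and therefore on $W$. This contradicts $\{0\}\ne V\subseteq W$.

*Case 2: no point of $\Omega$ has a zero coordinate in $D$.*

By connectedness, each coordinate $i\in D$ has a constant sign $\sigma_i$ on $\Omega$. For large $t$, the numbers $\sigma_i\alpha_i(t)$ lie in a fixed compact subinterval of $(0,\infty)$. Define on $L$ the concave function

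$$\psi(\xi)=\min_{i\in D}\sigma_i\xi_i .$$

We claim that for each $c>0$ there is $t_c$ such that, for all $t\ge t_c$ and all $\xi\in L$,

$$\psi(\xi)\ge\psi(\beta(t))+c\quad\Longrightarrow\quad\|\beta(t+1)-\xi\|\ge\|\beta(t)-\xi\|. \tag{11}$$

Put $w_i=y_i(t)|\alpha_i(t)|$. For such $\xi$, equation (10) gives

$$\|\beta(t+1)-\xi\|^2-\|\beta(t)-\xi\|^2\ge2\sum_{i\in D}w_i\big(\sigma_i\xi_i-\sigma_i\beta_i(t)\big)\ge2\sum_{i\in D}w_i\big(\psi(\beta(t))+c-\sigma_i\beta_i(t)\big).$$

The last sum does not depend on $\xi$. An index $j$ attaining $\psi(\beta(t))$ contributes $cw_j$ to it. For large $t$, an index $i$ with a negative contribution satisfies $|\alpha_i(t)|\ge|\alpha_j(t)|+c/2$, so that contribution is $O(e^{-c\lambda_t/2})\,w_j$. The sum is therefore positive for large $t$, which proves (11).

Put $\psi^*=\max_\Omega\psi$, $M=\{\xi\in L:\psi(\xi)\ge\psi^*\}$ and $\rho(t)=\operatorname{dist}(\beta(t),M)$. Then $\liminf_t\rho(t)=0$. Fix $\delta>0$. By compactness, there is $c>0$ such that $\rho(t)\ge\delta$ implies $\psi(\beta(t))\le\psi^*-c$. For large $t$, applying (11) to all $\xi\in M$ shows that $\rho(t)\ge\delta$ implies $\rho(t+1)\ge\rho(t)$. If this happened at one large time, $\rho$ would remain at least $\delta$ forever, which is impossible. Hence $\rho(t)\to0$, and $\psi=\psi^*$ on $\Omega$.

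By concavity, $\psi\ge\psi^*$ on the convex hull of $\Omega$, which has nonempty interior in $L$. Remove from this interior the hyperplanes $\{\sigma_i\xi_i=\psi^*\}$, $i\in D$. What remains is a nonempty open subset $O$ of $L$ on which $\psi>\psi^*$.

Since $\psi(\beta(t))\to\psi^*$, (11) shows that $\|\beta(t)-\xi\|$ is eventually nondecreasing for every $\xi\in O$. It is bounded, so it converges. Two distinct points of $\Omega$ are then equidistant from every point of $O$. But their equidistant points form a hyperplane of $L$, a contradiction. □

### 4.2. A necessary and sufficient condition

Let $\mu=\liminf_t\lambda_t\in[0,\infty]$. Call the schedule *admissible* if it has the following property. For all $\varepsilon,d>0$ and every sequence of finite integer intervals $I_k$, with $\min I_k\to\infty$ and $\lambda_t>\mu+\varepsilon$ throughout each $I_k$,

$$\sum_{t\in I_k}e^{-d\lambda_t}\longrightarrow0. \tag{12}$$

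If $\lambda_t$ has a limit in $[0,\infty]$, no such sequence of intervals exists, so the schedule is admissible. A bounded schedule is admissible exactly when it converges, as one sees by taking one-point intervals.

**Theorem 4.** *If $\{\lambda_t\}$ is admissible, then (1) converges for every full-rank $\Phi$, every $s$ and every $\alpha(0)\in\mathcal A$. When $\mu<\infty$, the limit is a fixed point of $G_\mu$.*

*If $\{\lambda_t\}$ is not admissible, then for $\Phi=(2\ \ 1)$ and all sufficiently small $s>0$, no orbit of (1) converges.*

**Proof.** Suppose first that the schedule is admissible. By Proposition 1 we may assume $\mu<\infty$. Let $t_1<t_2<\cdots$ be the times at which $\lambda_t\le\mu+1$. Condition (12), applied to one-point intervals, shows that $\lambda_{t_j}\to\mu$. We claim that

$$\max_{t_j<t\le t_{j+1}}\|\alpha(t)-\alpha(t_j+1)\|\longrightarrow0. \tag{13}$$

By boundedness, it suffices to prove this along subsequences on which $\alpha(t_j+1)$ tends to some $\xi$. Let $Z$ be the set of zero coordinates of $\xi$, and choose $d>0$ with $|\xi_i|\ge2d$ for $i\notin Z$. The vector $v(t)=\alpha(t)-\xi\in\ker\Phi$ satisfies

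$$v(t+1)=\Big(I-\sum_{i\in Z}y_i(t)p_ip_i^T\Big)v(t)-\sum_{i\notin Z}y_i(t)\alpha_i(t)p_i .$$

The matrix in parentheses has norm at most $1$. Thus $\|v(t+1)\|\le\|v(t)\|+Ce^{-d\lambda_t}$ whenever $\|v(t)\|\le d$. By (12), the quantity

$$\|v(t_j+1)\|+C\sum_{t_j<t<t_{j+1}}e^{-d\lambda_t}$$

tends to zero along the subsequence. Once it is below $d$, induction shows that it bounds $\|v(t)\|$ for $t_j<t\le t_{j+1}$. This proves (13).

Since $G_{\lambda_{t_j}}\to G_\mu$ uniformly on bounded sets, (13) gives $\alpha(t_{j+1})-G_\mu(\alpha(t_j))\to0$. By Lemma 4, $\alpha(t_j)$ converges to a fixed point of $G_\mu$. By (13), the whole orbit has the same limit.

Now suppose that the schedule is not admissible. Then $\mu<\infty$, and there are $\varepsilon,d,c>0$ and intervals $I_k$ as above whose sums in (12) are all at least $c$. Take $\Phi=(2\ \ 1)$ and $0<s\le d$ with $e^{\mu s}<2$.

Assume that an orbit converges to $\xi$. Passing to times at which $\lambda_t\to\mu$, we find $G_\mu(\xi)=\xi$. This means

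$$\xi_1e^{-\mu|\xi_1|}=2\xi_2e^{-\mu|\xi_2|},\qquad2\xi_1+\xi_2=s.$$

Hence $0<\xi_1,\xi_2<s$ and $\xi_1/\xi_2=2e^{\mu(\xi_1-\xi_2)}>1$. The function

$$\vartheta(\alpha)=\frac{\alpha_1}{2\alpha_2}\,e^{-(\mu+\varepsilon)(\alpha_1-\alpha_2)}$$

therefore satisfies $\vartheta(\xi)=e^{-\varepsilon(\xi_1-\xi_2)}<1$. For large $k$ and $t\in I_k$, writing $\alpha=\alpha(t)$, we obtain

$$\alpha_1(t+1)-\alpha_1(t)=\tfrac15\big(2\alpha_2e^{-\lambda_t\alpha_2}-\alpha_1e^{-\lambda_t\alpha_1}\big)\ge\tfrac25\,\alpha_2e^{-\lambda_t\alpha_2}\big(1-\vartheta(\alpha)\big)\ge c'e^{-d\lambda_t}$$

with a constant $c'>0$. So $\alpha_1$ increases by at least $cc'$ across every sufficiently late $I_k$. This contradicts convergence. □

## 5. Conclusions

The Hessian hypothesis in the stability theorem of [1] is unnecessary for every $\lambda>0$, and for each system it holds automatically outside a finite set of values of $\lambda$. Local minimality and asymptotic stability are equivalent, and the iteration with fixed $\lambda$ always converges. The summability condition of [1] on the schedule can be replaced by admissibility, which is the weakest condition that guarantees convergence for all systems.

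These results do not assert that an orbit reaches a sparsest solution. Indeed, Theorems 2 and 3 show that for large fixed $\lambda$ every basic solution has an attracting fixed point next to it. The geometric rate in Theorem 2 depends on the system and on $\lambda$, and we do not claim that the bound $N_m$ is sharp. The true growth in $m$ of the number of fixed points and of $|\Lambda|$ remains to be determined.
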